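# NEAR-OPTIMAL ANOMALY ISOLATION FROM SHORT SENSOR REPORTS, AND A WORST-CASE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center must identify the anomalous sensors in a network whose sensors all observe one unknown parameter. The measurements are conditionally independent with known densities, the parameter takes $N$ values, and each sensor sends a single report without feedback. Let $E\in(0,\infty)$ be the centralized error exponent. This paper shows that reports of $O((1+E)\varepsilon^{-1}\log(N/\varepsilon))$ bits retain the exponent $(1-\varepsilon)E$. This length does not depend on the number of sensors, anomalies, or measurements, and no regularity of the densities is needed. Conversely, for small $\varepsilon$ and large $N\ge((1+E)/\varepsilon)^3$, there is an additive-noise network that requires $\Omega((1+E)\varepsilon^{-1}\log N)$ bits, even if the fusion center is told the parameter. In this range, the worst-case report length is therefore determined up to an absolute constant.

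***Index Terms*—** Anomaly isolation, decentralized detection, Chernoff information, nuisance parameter, lower bounds.

## 1. INTRODUCTION

### 1.1. Overview

Suppose that each of $n$ sensors takes $k$ measurements of a random parameter $X$,
$$Y_i^j=h_i(X)+V_i^j,\qquad j\in\{1,\dots,k\},\tag{1}$$
where the noise $V_i^j$ has probability density function (pdf) $g_0$. An unknown set $S$ of at most $K$ sensors is anomalous. At these sensors the channel $h_i$ or the noise pdf is replaced by a known alternative. A fusion center (FC) must find $S$.

Sihag and Tajer [1] proposed a scalable rule in which each sensor integrates out $X$ and contributes one likelihood ratio. They state that this rule attains the optimal error exponent as $k\to\infty$. However, the same local data can look normal under one value of $X$ and anomalous under another, and the statement does not hold in general (Remark 1). A sensor can instead send its entire likelihood function, which has two entries for every value of $X$. We ask how short a report can be if it must retain nearly all of the exponent.

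### 1.2. Relevant Studies

The framework of [1] is developed further in [2]. Testing from compressed blocks of samples is studied under zero-rate constraints in [3, 4]. On a finite alphabet a sensor loses nothing by sending its empirical distribution, at a cost that grows with $k$ and with the alphabet size. When only one type of error must decay exponentially, it can suffice to name the local marginal [5]. Real-valued summaries of the empirical distribution are studied in [6]. For the Bayesian exponent, the only general $k$-independent guarantee we know comes from quantizing every local log-likelihood, which takes $O(N\log(n/\varepsilon))$ bits.

The reverse data processing inequalities of [7, 8] preserve a divergence between one pair of distributions when a single sample is quantized. Here all pairs must be served at once, up to a factor $1-\varepsilon$. A geometric analogue is to encode $N$ inner products of a unit vector to accuracy $\varepsilon$, which takes $\Theta(\varepsilon^{-2}\log N)$ bits in high dimension for $\varepsilon\ge N^{-0.49}$ [9].

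We borrow three ideas. Likelihood-ratio clipping is due to Huber [10]. Describing a distribution by a short sequence of greedy updates is familiar from boosting and multiplicative weights [11, 12]. Separating a packing by random test vectors follows Alon and Klartag [9].

### 1.3. Contributions

For an $N$-valued parameter, Theorem 3 reduces the report length from linear to logarithmic in $N$ and removes its dependence on $n$. Its basis, Theorem 2, applies to any finite family of pdfs. The dependence on the accuracy is $1/\varepsilon$ rather than $1/\varepsilon^2$, because a report must be precise only for pairs of models that the data make hard to tell apart. Corollary 1 extends the scheme to bounded continuous parameters under a continuity condition.

Theorem 4 shows that, for small $\varepsilon$ and large $N$, no scheme without feedback improves on this length by more than a constant factor in the worst case. In particular, the factor $1+E$ is necessary: better measurements can require longer reports.

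## 2. ISOLATION MODEL

Logarithms are natural unless marked otherwise. Except in Remark 1 and Section 4.4, $X$ takes $N\ge2$ values. A *state* is a pair $\theta=(S,x)$ with $1\le|S|\le K$, and every state has positive prior probability.

Given the state, all measurements are independent. Those of sensor $i$ have pdf $P_{i,\theta}$, which equals $f_i^1(\cdot|x)$ if $i\in S$ and $f_i^0(\cdot|x)$ otherwise. These may be arbitrary pdfs on any $\sigma$-finite measure space, so (1) is a special case. We write $P_\theta\triangleq\prod_iP_{i,\theta}$.

In a *$b$-bit scheme*, for every $k$, each sensor maps its measurements to one of $2^b$ reports, and the FC forms $\hat S$ from the reports. The *exponent* of the scheme is $\liminf_k-\frac1k\log\mathsf P_{\rm is}$, where $\mathsf P_{\rm is}\triangleq\mathbb P(\hat S\ne S)$.

For pdfs $P,Q$ and $\lambda\in(0,1)$, define
$$C_\lambda(P,Q)\triangleq-\log\int P^\lambda Q^{1-\lambda},\qquad C\triangleq\sup_\lambda C_\lambda,\qquad H^2(P,Q)\triangleq\int(\sqrt P-\sqrt Q)^2 .$$
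The quantity $C_\lambda$ is nonnegative, concave in $\lambda$, and additive over products. We write $P(\psi)\triangleq\int\psi P$, and $D$ denotes relative entropy.

## 3. OPTIMAL DECISION RULES

The benchmark is classical; see [13] for multiple hypotheses.

**Theorem 1.** *If the FC sees all measurements, the optimal exponent is*
$$E^*\triangleq\inf\{C(P_\theta,P_{\theta'}):\ \theta=(S,x),\ \theta'=(S',x'),\ S\ne S'\}.\tag{2}$$

*Proof.* Maximum likelihood prefers $\theta'$ to the true $\theta$ with probability at most $e^{-kC(P_\theta,P_{\theta'})}$, so a union bound gives achievability. Conversely, an isolation rule tests $\theta$ against $\theta'$. By Chernoff's theorem [14], the sum of the two error probabilities has exponent at most $C(P_\theta,P_{\theta'})$. ∎

**Remark 1.** Let $n=K=2$ and $Y_i^j=X+\mathbb 1\{i\in S\}+V_i^j$, with $X$ and the noise standard Gaussian. Rounding the difference of sample means $\bar Y_1-\bar Y_2$ finds $S$ with exponentially small error. The rule of [1, Theorem 4] maximizes $\prod_{i\in S}\mathsf{LR}_i$, where here
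$$\log\mathsf{LR}_i=\text{const}_i+\tfrac{k}{k+1}\big(\bar Y_i-\tfrac12\big).$$
When $X$ is large, this rule outputs $\{1,2\}$ with probability tending to one, whatever $S$ is. Its error probability therefore does not tend to zero.

## 4. SCALABLE DECISION RULES

Fix integers $m\ge2$ and $\bar E\ge1$, and define
$$\Lambda\triangleq\{\tfrac1m,\dots,\tfrac{m-1}m\},\qquad \ell\triangleq\log(2m^2),\qquad r\triangleq800m\bar E,\qquad\delta\triangleq 4/r .$$
Note that $\ell^2\le4m$.

### 4.1. Clipping the Likelihood Ratios

We first represent each pair of pdfs by a center $\rho$ and a bounded statistic $\varphi$.

**Lemma 1.** *Let $P,Q$ be pdfs, let $\lambda\in\Lambda$, and suppose that $c\triangleq\min\{C_\lambda(P,Q),\bar E\}>0$. Put $Z\triangleq e^{-(1-1/m)c}$. There are a pdf $\rho$ and a function $\varphi$ such that*
$$P\le Z\rho\, e^{\varphi/\lambda},\qquad Q\le Z\rho\, e^{-\varphi/(1-\lambda)},\tag{3}$$
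$$|\varphi|\le c+\ell,\qquad \rho(\varphi^2)\le8c(1+c).\tag{4}$$

*Proof.* Let $\Phi_\eta\triangleq\max\{P^\lambda Q^{1-\lambda},\eta P,\eta Q\}$. Its integral is continuous in $\eta$. It is at most $e^{-c}<Z$ at $\eta=0$ and at least $1>Z$ at $\eta=1$. Choose $\eta\in(0,1)$ with $\int\Phi_\eta=Z$, and set
$$\tilde P\triangleq\max\{P,\eta^{1/\lambda}Q\},\qquad\tilde Q\triangleq\max\{Q,\eta^{1/(1-\lambda)}P\}.$$
Then $\tilde P^\lambda\tilde Q^{1-\lambda}=\Phi_\eta$. Define $\rho\triangleq\Phi_\eta/Z$ and $\varphi\triangleq\lambda(1-\lambda)\log(\tilde P/\tilde Q)$, with $\varphi=0$ where $P=Q=0$. The right sides of (3) equal $\tilde P$ and $\tilde Q$, so (3) holds. Also, $|\varphi|\le\log(1/\eta)$.

Let $\Psi\triangleq\lambda P+(1-\lambda)Q-\Phi_0\ge0$. Then $\int\Psi=1-e^{-C_\lambda}\le\min\{C_\lambda,1\}\le c$.

Suppose that $\eta\le1/(2m)$. Wherever $\Phi_\eta>\Phi_0$, we have $\Phi_\eta=\eta\max\{P,Q\}$, and hence $\Psi\ge\max\{P,Q\}/(2m)$. Thus $\Phi_\eta-\Phi_0\le2m\eta\Psi$ everywhere. Integration gives
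$$ce^{-c}/m\le Z-e^{-c}\le2m\eta c .$$
Therefore $\eta\ge e^{-c}/(2m^2)$, which is also true when $\eta>1/(2m)$. This proves $|\varphi|\le c+\ell$.

For the second moment, let $\omega(t)\triangleq e^t-1-t$. Moving the smaller of two numbers toward the larger reduces the gap between their weighted arithmetic and geometric means. Hence
$$\Psi\ge\lambda\tilde P+(1-\lambda)\tilde Q-\Phi_\eta=Z\rho\Big[\lambda\,\omega\big(\tfrac\varphi\lambda\big)+(1-\lambda)\,\omega\big(\tfrac{-\varphi}{1-\lambda}\big)\Big].$$
Since $\omega$ is convex and $\omega(0)=0$, the bracket is at least $\omega(\varphi)+\omega(-\varphi)=2(\cosh\varphi-1)$. It follows that $\rho(\cosh\varphi)\le1+ce^c\le e^{2c}$. Jensen's inequality for the convex function $t\mapsto\cosh\sqrt t$ now gives
$$\sqrt{\rho(\varphi^2)}\le\operatorname{arcosh}(e^{2c})=2c+\log\big(1+\sqrt{1-e^{-4c}}\big)\le2c+2\sqrt c .$$
Squaring completes the proof. ∎

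### 4.2. Local Reports

A report will assign a weight to every local model. The true model is unlikely to receive a large weight, while two well-separated models never both receive small ones.

**Theorem 2.** *Let $\mathcal P$ be a finite family of pdfs, and let $B\triangleq(m|\mathcal P|)^{2r+4}$. For every $k$, there is a report of $k$ samples that takes at most $B$ values and determines weights $W(P)\ge0$, $P\in\mathcal P$, with two properties. For all $P,Q\in\mathcal P$ and $\lambda\in\Lambda$,*
$$\lambda W(P)+(1-\lambda)W(Q)\ge(1-\tfrac2m)\min\{C_\lambda(P,Q),\bar E\}.\tag{5}$$
*If the samples are i.i.d. with pdf $P\in\mathcal P$, then*
$$\mathbb E\big[e^{kW(P)}\big]\le B.\tag{6}$$

*Proof.* Call $a=(P,Q,\lambda)\in\mathcal P^2\times\Lambda$ a *test* if $C_\lambda(P,Q)>0$. Let $c_a,\rho_a,\varphi_a$ be given by Lemma 1. There are $M\le(m-1)|\mathcal P|^2$ tests. Write $\hat\psi$ for the sample mean of a function $\psi$, and $L(R)$ for the sample mean of $\log R$.

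*The report.* The sensor takes three steps.

1. It finds a maximizer $\nu_0$ of $L$ over $\mathcal R\triangleq\mathcal P\cup\{\rho_a\}_a$. Under any pdf in $\mathcal P$, the value $L(\nu_0)$ is finite almost surely.
2. For $t=1,\dots,r$, it finds a maximizer $\nu_t$ of $L$ among the pdfs
$$\nu_{t-1}e^{\delta\psi}/\nu_{t-1}(e^{\delta\psi}),\qquad\psi\in\{0\}\cup\{\pm\varphi_a\}_a .$$
Let $u\triangleq L(\nu_r)-L(\nu_0)\ge0$. It selects $t<r$ with $L(\nu_{t+1})-L(\nu_t)\le u/r$ and sets $\nu\triangleq\nu_t$.
3. It reports $\nu$, by naming $\nu_0$ and the updates used. It also reports $u_0$, the largest point of $\{0\}\cup\{jc_a/m:\ a\text{ a test},\ 1\le j\le m\}$ that does not exceed $u$.

Let $\mathcal N_0$ be the set of pdfs reachable from $\mathcal R$ by at most $r$ updates. This set does not depend on the data, and $|\mathcal N_0|\le(|\mathcal P|+M)(2M+1)^r$. Each of $|\mathcal P|+M$, $2M+1$, and $mM+1$ is at most $(m|\mathcal P|)^2$. Hence there are at most $(mM+1)|\mathcal N_0|\le B$ reports.

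*The weights.* Call a test $a=(P,Q,\lambda)$ *active* if $c_a>u_0$. For an active test, define
$$d_a\triangleq\max\{u_0,\tfrac12H^2(\nu,\rho_a)\},\qquad\tau_a\triangleq\tfrac12(d_a+c_a/m),$$
$$w_a^+\triangleq(1-\tfrac1m)c_a+d_a-\frac{\nu(\varphi_a)+\tau_a}{\lambda},\qquad w_a^-\triangleq(1-\tfrac1m)c_a+d_a+\frac{\nu(\varphi_a)-\tau_a}{1-\lambda}.$$
This test offers $w_a^+$ to $P$ and $w_a^-$ to $Q$. The weight of a pdf is the maximum of $u_0$ and all offers made to it.

*Proof of (5).* For an active test, $\lambda w_a^++(1-\lambda)w_a^-=(1-2/m)c_a$. For every other triple, both weights are at least $u_0\ge\min\{C_\lambda(P,Q),\bar E\}$.

*Proof of (6).* Form $\mathcal N$ by adding to $\mathcal N_0$ the normalized geometric mean of each $R\in\mathcal N_0$ with each $\rho_a$, whenever $\int\sqrt{R\rho_a}>0$. Then $|\mathcal N|\le(M+1)|\mathcal N_0|\le B$. Define
$$\Delta(R)\triangleq\max_{R'\in\mathcal N}L(R')-L(R).$$
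The variable $e^{k\Delta(P)}$ is a maximum of $|\mathcal N|$ likelihood ratios against $P$, so its mean under $P$ is at most $B$. It suffices to show that $W\le\Delta$ on $\mathcal P$ almost surely.

By the choice of $\nu_0$,
$$\Delta(R)\ge L(\nu_r)-L(\nu_0)=u\ge u_0\qquad\text{for all }R\in\mathcal R.\tag{7}$$
It remains to bound the offers. Fix an active test $(P,Q,\lambda)$ and drop its subscript.

We claim that
$$\Delta(\rho)\ge d.\tag{8}$$
If $\int\sqrt{\nu\rho}=0$, then $L(\rho)=-\infty$ almost surely, because $L(\nu)$ is finite. Otherwise, using the geometric mean of $\nu$ and $\rho$ and the inequality $L(\nu)\ge L(\nu_0)\ge L(\rho)$,
$$\max_{\mathcal N}L\ge\tfrac12\big(L(\nu)+L(\rho)\big)-\log\big(1-\tfrac12H^2(\nu,\rho)\big)\ge L(\rho)+\tfrac12H^2(\nu,\rho).$$
Together with (7), this proves (8).

Next we compare $\hat\varphi$ with $\nu(\varphi)$. No update of $\nu$ gains more than $u/r=\delta u/4$, so
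$$\pm\delta\hat\varphi-\log\nu(e^{\pm\delta\varphi})\le\delta u/4 .$$
By (4), $\delta|\varphi|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$|\hat\varphi-\nu(\varphi)|\le u/4+\delta\,\nu(\varphi^2).\tag{9}$$
Since $c$ is a grid point and $c>u_0$, we have $u<c$. Hence $u\le u_0+c/m\le2\tau$.

For the last term of (9), use $\nu\le2\rho+2(\sqrt\nu-\sqrt\rho)^2$, the bounds (4), and $H^2(\nu,\rho)\le\min\{2,2d\}$:
$$\begin{aligned}\nu(\varphi^2)&\le16c(1+c)+4(c^2+\ell^2)H^2(\nu,\rho)\\&\le24c(1+c)+8\ell^2d\ \le\ 48\bar Ec+32md.\end{aligned}$$
As $\delta=1/(200m\bar E)$, this gives $\delta\,\nu(\varphi^2)\le\tau/2$. Thus (9) yields $|\hat\varphi-\nu(\varphi)|\le\tau$.

Finally, take sample means of logarithms in (3) and apply (8):
$$\Delta(P)\ge(1-\tfrac1m)c+\Delta(\rho)-\frac{\hat\varphi}{\lambda}\ge w^+,\qquad\Delta(Q)\ge(1-\tfrac1m)c+\Delta(\rho)+\frac{\hat\varphi}{1-\lambda}\ge w^-.\qquad∎$$

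The choice of $\nu_0$ is what keeps $r$ linear in $m$. Because the sensor starts at a point at least as likely as every center, the total gain $u$ is at most $\Delta(\rho_a)$ for every test. The error $u/4$ in (9) is then absorbed by $\Delta(\rho_a)$.

**Remark 2.** Let $P'$ and $Q'$ be the laws of the report under $P$ and $Q$. Hölder's inequality, (5), and (6) give
$$C_\lambda(P',Q')\ge k(1-\tfrac2m)\min\{C_\lambda(P,Q),\bar E\}-\log B .$$
This reverse data processing inequality holds for all $P,Q\in\mathcal P$ and $\lambda\in\Lambda$ simultaneously.

### 4.3. Isolating Anomalous Sensors

Sensor $i$ applies Theorem 2 to its at most $2N$ local pdfs. From the resulting weights $W_i$, the FC selects
$$(\hat S,\hat x)\in\arg\min_\theta\ \mathcal W(\theta),\qquad\mathcal W(\theta)\triangleq\sum_{i=1}^nW_i(P_{i,\theta}).\tag{10}$$

**Theorem 3.** *Let $X$ take $N$ values, let $0<\varepsilon<1$, and let $E$ be finite with $0<E\le E^*$. Take $m=\lceil4/\varepsilon\rceil$ and $\bar E=\lceil E\rceil$. Then (10) is a $b$-bit scheme with*
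$$b=\big\lceil(2r+4)\log_2(2mN)\big\rceil=O\Big(\frac{1+E}{\varepsilon}\log\frac N\varepsilon\Big),$$
*and for every $k$ and every state $\theta$,*
$$\mathbb P_\theta(\hat S\ne S)\le2^{nb}\,e^{-k(1-\varepsilon)E}.$$

*Proof.* Suppose that the FC selects $\theta'$ with $S'\ne S$. Let $F(\lambda)\triangleq\sum_iC_\lambda(P_{i,\theta},P_{i,\theta'})$, so that $\sup F\ge E$.

Any $\lambda_0\le1/2$ can be rounded up to a point $\lambda\in\Lambda$ within distance $1/m$. Concavity and nonnegativity give
$$F(\lambda)\ge\frac{1-\lambda}{1-\lambda_0}F(\lambda_0)\ge(1-\tfrac2m)F(\lambda_0).$$
The case $\lambda_0\ge1/2$ is symmetric. Hence some $\lambda\in\Lambda$ has $F(\lambda)\ge(1-2/m)E$.

Since $\mathcal W(\theta')\le\mathcal W(\theta)$, summing (5) over the sensors gives
$$\mathcal W(\theta)\ge\lambda\mathcal W(\theta)+(1-\lambda)\mathcal W(\theta')\ge(1-\tfrac2m)\min\{F(\lambda),\bar E\}\ge(1-\varepsilon)E .$$
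By (6) and independence, $\mathbb E_\theta[e^{k\mathcal W(\theta)}]\le2^{nb}$. Markov's inequality completes the proof. ∎

The FC need not enumerate the sets $S$. For each $x$ it sorts the differences $W_i(f_i^1(\cdot|x))-W_i(f_i^0(\cdot|x))$, which solves (10) in $O(Nn\log n)$ operations. Once the tests are precomputed, each report and its weights require a number of operations polynomial in $k,N,m,\bar E$, counting a single-measurement integral as one operation.

The proof uses $S$ only as a label of the state. It therefore also applies to anomaly detection and to joint recovery of $(S,X)$, with (2) taken over pairs of states with different labels.

### 4.4. Continuous Parameters

Suppose now that, given any $S$, the prior of $X$ has support $\mathcal X$ contained in the unit ball of $\mathbb R^p$. Let $D_\alpha$ denote Rényi divergence, and assume that for some $\kappa>0$,
$$D_\alpha(P_{S,x}\|P_{S,x'})\le\alpha\kappa\|x-x'\|\qquad\text{for all }S,\ \ x,x'\in\mathcal X,\ \ \alpha\ge2.\tag{11}$$
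This holds in (1), with $\kappa=O(n)$, for uniformly Lipschitz channels and fixed Gaussian, Laplace, or Cauchy noise pdfs.

**Corollary 1.** *Under (11), no rule has exponent above $E^*$. For finite $E\in(0,E^*]$ and $0<\varepsilon<1$, the exponent $(1-\varepsilon)E$ is attained with*
$$b=O\Big(\frac{(1+E)\,p}{\varepsilon}\log\frac{2+\kappa/E}{\varepsilon}\Big).$$

*Proof.* Let $e_k(S,x)$ be the conditional error probability of a rule. Hölder's inequality and (11) give
$$e_k(S,x)\le\big(e^{k\alpha\kappa\|x-x'\|}\,e_k(S,x')\big)^{1-1/\alpha}.\tag{12}$$
The ball of radius $\zeta$ about $x\in\mathcal X$ has positive prior mass. It therefore contains an $x'\in\mathcal X$ at which $e_k(S,x')$ is at most a $k$-independent multiple of $\mathsf P_{\rm is}$. Letting $\zeta\to0$ and then $\alpha\to\infty$ in (12) shows that every $e_k(S,x)$ has exponent at least that of $\mathsf P_{\rm is}$. The converse follows as in Theorem 1.

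For achievability, take $\alpha=3/\varepsilon$ and $\zeta=\varepsilon^2E/(9\kappa)$. Apply Theorem 3 with accuracy $\varepsilon/3$ to a $\zeta$-net in $\mathcal X$ of size at most $(1+2/\zeta)^p$. By (12), the exponent is at least $(1-\varepsilon/3)(1-2\varepsilon/3)E\ge(1-\varepsilon)E$. ∎

## 5. CASE STUDY: A NETWORK THAT NEEDS LONG REPORTS

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. Let $E>0$, $0<\varepsilon\le2^{-13}$, $n\ge K\ge2$, and $N\ge\max\{N_0,((1+E)/\varepsilon)^3\}$. There is a network of the form (1), with $N$ parameter values, scalar measurements, everywhere positive noise pdfs, and $E^*=E$, in which every $b$-bit scheme with exponent at least $(1-\varepsilon)E$ has*
$$b\ge10^{-6}\,\frac{1+E}{\varepsilon}\log N .$$
*This remains true with shared randomness, and if the FC is given $X$ and all measurements of sensors $2,\dots,n$.*

We construct many atypical distributions for the data of sensor 1. For any two of them, some value of $X$ makes the first too likely under normal operation and the second too likely under an anomaly. They must then receive different reports. Constants are not optimized.

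### 5.1. A Separated Code

For positive integers $s,q$, let $\mathcal Z$ consist of the vectors in $\{-1,0,1\}^{sq}$ having exactly one nonzero entry in each of $s$ consecutive groups of $q$ coordinates. These are words of length $s$ over an alphabet of size $2q$.

**Lemma 2.** *Let $v\ge1$ and $J\ge128$ be integers, and let $s=4Jv$. Suppose that $N\ge e^{10J}$ and $s\log(2q)<\sqrt N/4$. Then there are $\mathcal C\subset\mathcal Z$ with $\log_2|\mathcal C|\ge\frac s8\log_2(2q)$ and vectors $\xi_1,\dots,\xi_N\in\{\pm1\}^{sq}$ such that, for all distinct $z,z'\in\mathcal C$, some $x$ satisfies*
$$\langle z,\xi_x\rangle\ge\frac{s}{16\sqrt v},\qquad\langle z',\xi_x\rangle\le-\frac{s}{16\sqrt v}.\tag{13}$$

*Proof.* Let $\mathcal C$ be a maximal set of words that pairwise differ in at least $s/4$ groups. A Hamming ball of radius $s/4$ has at most $2^{0.82s}(2q-1)^{s/4}$ words. Hence
$$\tfrac1s\log_2|\mathcal C|\ge\log_2(2q)-0.82-\tfrac14\log_2(2q-1)\ge\tfrac18\log_2(2q).$$

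Fix distinct $z,z'\in\mathcal C$ and draw $\xi$ uniformly. Write
$$\langle z,\xi\rangle=U_0+U_1+U_2,\qquad-\langle z',\xi\rangle=-U_0+U_1+U_3 .$$
Here $U_0$ comes from groups where the words agree, and $U_1$ from groups where they have the same position but opposite signs. The terms $U_2,U_3$ come from the remaining groups. The four terms are independent, and $U_2,U_3$ have the same law.

The sum $U_1+U_2$ contains at least $Jv$ independent signs. Split them into $J$ blocks of at least $v$ signs each. By the Paley–Zygmund inequality for the squared sum and by symmetry, each block sums to at least $\sqrt v/2$ with probability at least $3/32$. Conditioning on $U_1$ and applying Jensen's inequality,
$$\mathbb P\big(U_1+U_2\ge J\sqrt v/2,\ \ U_1+U_3\ge J\sqrt v/2\big)\ge(3/32)^{2J}\ge e^{-5J}\ge N^{-1/2}.$$
Independently, Chebyshev's inequality gives $|U_0|\le J\sqrt v/4$ with probability at least $1-64/J\ge1/2$. Since $J\sqrt v/4=s/(16\sqrt v)$, the vector $\xi$ satisfies (13) with probability at least $1/(2\sqrt N)$.

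Now draw $N$ vectors independently. The probability that some ordered pair is not separated is at most $(2q)^{2s}e^{-\sqrt N/2}<1$. ∎

### 5.2. Proof of Theorem 4

*Parameters.* Let $\Gamma\triangleq(1+E)/\varepsilon$ and $\sigma\triangleq\max\{1,\varepsilon E\}$. Define $\beta>0$ by $\log\cosh\beta=E$, and set
$$\gamma\triangleq\sqrt{\varepsilon E/\sigma}\le1,\qquad q\triangleq\lfloor e^{\varepsilon E}\rfloor,\qquad v\triangleq\lfloor2^{-13}\Gamma/\sigma\rfloor,\qquad J\triangleq\lfloor\tfrac1{10}\log N\rfloor .$$
Then $v\ge1$, and we choose $N_0$ so that $J\ge128$. Also $\sigma\le\log_2(2q)$ and $\log(2q)\le2\sigma$. With $s=4Jv$, the assumption $\Gamma\le N^{1/3}$ gives $s\log(2q)\le2^{-13}\Gamma\log N<\sqrt N/4$. Lemma 2 therefore applies, and
$$\log_2|\mathcal C|\ge Jv\sigma/2\ge10^{-6}\,\Gamma\log N.\tag{14}$$
Since $\beta^2\ge\max\{2E,E^2\}\ge E(1+E)/2$, we also have
$$\frac{\beta\gamma}{16\sqrt v}\ge4\varepsilon E.\tag{15}$$

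*The network.* Let $g(y)\triangleq\frac12e^{-|y|}$ and $A\triangleq sq$. Using quantiles of $|y|$, partition $\mathbb R$ into symmetric sets $I_1,\dots,I_A$, each of $g$-mass $1/A$. For a large even integer $T$, define
$$w(y)\triangleq(-1)^{\lfloor T^ay\rfloor}\qquad\text{for }y\in I_a .$$
The function $w$ is odd almost everywhere, so $\int_{I_a}gw=0$. Hence
$$g_0\triangleq g\,e^{\beta w-E},\qquad\bar g\triangleq g\,e^{-\beta w-E}$$
are pdfs. Normal sensors have noise pdf $g_0$, and anomalous sensors have noise pdf $\bar g$. Let $X$ be uniform on $\{1,\dots,N\}$. The channels, which anomalies do not affect, are
$$h_1(x)\triangleq\sum_{a:\ \xi_x(a)=-1}T^{-a},\qquad h_i(x)\triangleq Gx\quad(i\ge2).$$

*The centralized exponent.* Both noise pdfs are at most $2g$. For large $G$, sensor 2 alone therefore gives $C_{1/2}\ge E$ between any two states with $x\ne x'$. For states with $x=x'$, each sensor whose status differs contributes
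$$C_\lambda(g_0,\bar g)=E-\log\cosh((2\lambda-1)\beta).$$
This has maximum $E$ at $\lambda=1/2$. The sets $\{2\}$ and $\{1,2\}$ differ in exactly one sensor, so $E^*=E$.

*The effect of the parameter.* The number $T^ah_1(x)$ is the sum of an even integer, the indicator $\mathbb 1\{\xi_x(a)=-1\}$, and a remainder in $[0,1/(T-1)]$. Also $0\le h_1(x)\le1/(T-1)$. Consequently,
$$w(y-h_1(x))=\xi_x(a)\,w(y)\qquad\text{for }y\in I_a,\tag{16}$$
unless $y$ is within $1/(T-1)$ of the boundary of $I_a$ or the fractional part of $T^ay$ is below $1/(T-1)$. These exceptions have total $g$-mass $O(A/T)$.

*The atypical distributions.* For $z\in\mathcal C$, define the pdf
$$\mu_z(y)\triangleq q\,|z_a|\,(1+\gamma z_aw(y))\,g(y)\qquad\text{for }y\in I_a .$$
It satisfies $\mu_z\le2qg$ and $\int_{I_a}\mu_zw=\gamma z_a/s$. From $\log(1+t)\le t$, we get $D(\mu_z\|g)\le\log q+\gamma^2\le2\varepsilon E$. Using (16) and the fact that $\log g$ is 1-Lipschitz, as $T\to\infty$,
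$$D\big(\mu_z\,\|\,f_1^j(\cdot|x)\big)\le(1+2\varepsilon)E-(-1)^j\beta\gamma\frac{\langle z,\xi_x\rangle}{s}+o(1),\qquad j\in\{0,1\}.$$
Put $E'\triangleq(1-\frac32\varepsilon)E$. By (15), we can fix $T$ so that every triple $(z,z',x)$ satisfying (13) has
$$D\big(\mu_z\|f_1^0(\cdot|x)\big)<E',\qquad D\big(\mu_{z'}\|f_1^1(\cdot|x)\big)<E'.\tag{17}$$

*Counting reports.* Suppose that $2^b<|\mathcal C|$, and fix $k$ and a deterministic scheme. For each $z\in\mathcal C$, some report of sensor 1 has probability at least $2^{-b}$ under $\mu_z^{\otimes k}$. Two distinct words $z,z'$ share such a report. Let $\mathcal D\subset\mathbb R^k$ be its preimage, and choose $x$ as in (13).

By (17) and the weak law of large numbers, the likelihood ratio of $\mu_z^{\otimes k}$ to $f_1^0(\cdot|x)^{\otimes k}$ exceeds $e^{kE'}$ with $\mu_z^{\otimes k}$-probability at most $2^{-b-1}$ once $k$ is large. The same holds for $\mu_{z'}$ and $f_1^1(\cdot|x)$. There are finitely many triples, so the required size of $k$ does not depend on the scheme. Therefore
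$$f_1^j(\cdot|x)^{\otimes k}(\mathcal D)\ge2^{-b-1}e^{-kE'},\qquad j\in\{0,1\}.$$

Under the states $(\{2\},x)$ and $(\{1,2\},x)$, everything else available to the FC has the same law and is independent of sensor 1. The error probabilities in these two states thus sum to at least $2^{-b-1}e^{-kE'}$. It follows that
$$\mathsf P_{\rm is}\ge\pi_{\min}\,2^{-b-1}e^{-kE'},$$
where $\pi_{\min}$ is the smallest prior probability of a state. Averaging extends this bound to randomized schemes.

The exponent is therefore at most $E'<(1-\varepsilon)E$ unless $b\ge\log_2|\mathcal C|$. The theorem follows from (14). ∎

## 6. CONCLUSION

When sensors share an unknown parameter, one marginal likelihood ratio per sensor can lose the entire isolation exponent. For conditionally independent measurements and an $N$-valued parameter, a report of length logarithmic in $N$ retains any fixed fraction of it below one. For $\varepsilon\le2^{-13}$ and $N\ge\max\{N_0,((1+E)/\varepsilon)^3\}$, the worst-case cost of retaining a fraction $1-\varepsilon$ of the centralized exponent $E$ is
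$$\Theta\Big(\frac{1+E}{\varepsilon}\log N\Big)\ \text{bits per sensor}.$$
The lower bound relies on the absence of feedback: in the network of Section 5, a sensor that was told $X$ could simply report its own decision. The worst-case cost with feedback is not determined here.
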